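\documentclass[aps,pra,10pt,notitlepage,onecolumn,eqsecnum]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Vl}{V_{\rm lin}}
\newcommand{\Va}{V_{\rm all}}

\begin{document}

\title{Optimal Guaranteed-Cost Quantum Phase Estimation with a Drifting Relaxation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ornstein-Uhlenbeck phase of a coherent beam can be tracked with a guaranteed mean-square error when its relaxation rate is an unknown constant between $\lambda(1-\mu)$ and $\lambda(1+\mu)$. Here, we ask what can be guaranteed at every instant if the rate varies arbitrarily in time within that interval, independently of the noises. In the usual linearized model, we find the exact worst-case error of the known robust filter. Its guarantee survives at all photon fluxes if and only if $\mu\le1/2$. Whenever it fails, no quantum measurement and no nonlinear estimator can restore it. We then determine the optimal linear filter for all parameter values. Beyond the threshold it is the Wiener filter for a mixture of two rate histories, and it has no finite-dimensional time-invariant realization. At high flux, the Kalman filter designed for the rate $\lambda\max(\mu,1-\mu)$ attains the first two terms of the optimal cost over all measurements of the linearized field. Finally, we determine that cost within absolute constant factors for all parameters, and show that it diverges as $(1-\mu)^{-1/3}$ when $\mu\to1$.
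\end{abstract}

\maketitle

\section{Introduction}

Tracking a fluctuating optical phase in real time is a basic task in quantum metrology and communication. For a coherent beam with an Ornstein-Uhlenbeck (OU) phase, adaptive homodyne detection outperforms heterodyne detection, whose error defines the standard quantum limit (SQL) \cite{BW,TSL,TW}. The optimal filter depends on the relaxation rate of the phase, which is seldom known exactly.

Roy, Berry, Petersen and Huntington \cite{RBPH}, building on Ref.~\cite{RPH}, treated a rate known only to lie between $\lambda(1-\mu)$ and $\lambda(1+\mu)$. Their robust filter is the Kalman filter for the slowest rate. For every constant rate in the interval, its error is at most the Kalman error $Q^+$ for the slowest rate, and $Q^+$ lies below the worst-case SQL.

An uncertain rate need not stay constant. The guaranteed-cost theory of Petersen and McFarlane \cite{PM}, from which the robust filter was derived, allows arbitrary time dependence. One might therefore expect $Q^+$ to cover a drifting rate as well. That theory has a side condition, however, and the design of Ref.~\cite{RBPH} violates it at high flux (Section \ref{sec:comp}). The conclusions for constant rates are unaffected, but three questions arise. When does the guarantee survive drift? If it fails, which filter is best? Could a different measurement of the light do better?

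In this paper, we answer the first two questions exactly for linear filters in the linearized model of Ref.~\cite{RBPH}. The guarantee survives precisely when an explicit quantity $\Xi$ is nonpositive (Eq.~(\ref{eq:Xi})). Otherwise, the worst history lets the phase wander at the slowest rate and then switches to the fastest rate shortly before the estimate is due. The best linear filter hedges between one such switch and no switch (Eq.~(\ref{eq:Vlin})). For the third question, we prove lower bounds for every measurement, with or without linearization. They show that $\Xi=0$ is a threshold for all measurements. They also match the linear cost through second order at high flux (Eq.~(\ref{eq:high})), and within a constant factor everywhere (Eq.~(\ref{eq:order})). By comparison, the best quadratic guaranteed cost in the sense of Ref.~\cite{PM} is too large already at leading order.

Several of our tools are standard. Least favourable priors have long been used in minimax filtering \cite{MM,VP}, and variational arguments are a standard way to find worst-case switching laws \cite{Mar}. Other treatments of uncertain dynamics use nonlinear expectations \cite{AC}, or finitely many models with deterministic disturbances \cite{KR}. Our lower bounds use the Bayesian quantum Cram\'er-Rao bound \cite{YL,TWC} and Le Cam's two-point method \cite{Tsy}. Bounds of the former type were recently obtained for general noisy sensors tracking a signal with a known prior \cite{RKC}. Applied to each rate history separately, the Cram\'er-Rao bound gives only $Q^+$ here. The new steps are to identify the least favourable mixture among all measurable histories, and to evaluate the information lost by not knowing which of its components occurred.

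The paper is organized as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:worst} finds the worst-case errors of first-order filters, and Section \ref{sec:opt} gives the optimal linear filter. Section \ref{sec:all} treats arbitrary measurements. Section \ref{sec:comp} compares the resulting costs, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Estimation with a Drifting Rate}\label{sec:model}

\subsection{Uncertain Model}

Fix $\lambda,\kappa,|\alpha|>0$ and $0<\mu<1$, where $|\alpha|^2$ is the photon flux. We write
\begin{equation}
\begin{gathered}
a=\lambda(1-\mu),\qquad b=\lambda(1+\mu),\qquad D=b-a,\qquad \gamma=2|\alpha|\sqrt\kappa,\\
J=\sqrt{a^2+\gamma^2},\qquad P=\frac{\kappa}{2a},\qquad Q^+=\frac{\kappa}{a+J}.
\end{gathered}
\end{equation}
The estimate is due at time $0$. A \emph{history} is any measurable function $\ell:[0,\infty)\to[a,b]$, where $\ell(s)$ is the rate at time $-s$. The system, started in the infinite past, is
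\begin{equation}\label{eq:model}
\begin{split}
\mathsf{Process\ Model:}\quad d\phi(t)&=-\ell(-t)\phi(t)\,dt+\sqrt\kappa\,dW(t),\\
\mathsf{Measurement\ Model:}\qquad \theta(t)&=\phi(t)+\frac{w(t)}{2|\alpha|}.
\end{split}
\end{equation}
Here $W$ is a Wiener process and $w$ is independent unit white noise. Histories are deterministic, but every guarantee extends by averaging to random histories independent of the noises. The uncertainty set is invariant under time shifts, so a guarantee at time $0$ is a guarantee at every instant.

The \emph{step history} $\ell_T$ equals $b$ for $s<T$ and $a$ for $s\ge T$. Thus $\ell_0\equiv a$ and $\ell_\infty\equiv b$.

\subsection{Linear Filters}

A linear filter is $\hat\phi=\int_0^\infty h(s)\theta(-s)\,ds$ with kernel $h\in L^2(0,\infty)$. Its error weights the process noise at time $-s$ by the \emph{response}
\begin{equation}\label{eq:g}
g(s)=e^{-\int_0^s\ell}-\int_0^s e^{-\int_r^s\ell}\,h(r)\,dr,
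\qquad\text{so that}\quad g'=-\ell g-h,\quad g(0)=1.
\end{equation}
The mean-square error, the guaranteed cost and the best linear cost are
\begin{equation}\label{eq:cost}
\sigma^2(h,\ell)=\kappa\int_0^\infty\Big(g^2+\frac{h^2}{\gamma^2}\Big)ds,\qquad
V(h)=\sup_\ell\sigma^2(h,\ell),\qquad \Vl=\inf_hV(h).
\end{equation}
The robust filter of Ref.~\cite{RBPH} has kernel $h_R(s)=(J-a)e^{-Js}$. It minimizes $\sigma^2(h,\ell_0)$, and the minimum is $Q^+$.

\subsection{General Measurements}

Given the phase, the beam is in a coherent state $|\psi_\phi\rangle$. Its amplitude is $|\alpha|e^{i\phi(t)}$ for the \emph{exact field} and $|\alpha|[1+i\phi(t)]$ for the \emph{linearized field}. A general estimator is a real-valued positive operator-valued measure (POVM) on the light in an arbitrarily long finite window ending at time $0$. This includes feedback, quantum memories and nonlinear processing. Let $\Va$ be the infimum of $\sup_\ell\langle[\hat\phi-\phi(0)]^2\rangle$ over these estimators. As in Ref.~\cite{RBPH}, errors are not reduced modulo $2\pi$.

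All our lower bounds on $\Va$ hold for both fields. For the linearized field, homodyne detection yields $\theta$. Since $V$ is continuous on $L^2$, kernels may be truncated, and hence $\Va\le\Vl$.

For the exact field, a fixed local oscillator yields the same record with $\sin\phi$ in place of $\phi$. For an integrable kernel, this changes the root-mean-square error by at most $\sqrt{15}\,P^{3/2}\|h\|_1/6$. The costs of the filters below are therefore also attained for the exact field, up to a factor tending to one, as $\kappa\to0$ with $a,b,\gamma$ fixed.

\section{Worst-Case Mean-Square Errors}\label{sec:worst}

We write $G$ for the response to $\ell_0$. The following lemma, proved in Appendix \ref{app:lemma}, reduces the supremum over all histories to a comparison of two.

\begin{lemma}\label{lem:two}
Let $h\in L^2$ be continuous and positive. Suppose that $G>0$ and that the response to $\ell_\infty$ vanishes at some $T<\infty$. Suppose also that $\rho=-G'/G$ is nonincreasing on $[T,\infty)$ and satisfies $\rho\ge\rho(T)$ on $[0,T]$. Then
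\begin{equation}
V(h)=\max\{\sigma^2(h,\ell_0),\,\sigma^2(h,\ell_T)\}.
\end{equation}
\end{lemma}

\subsection{First-Order Filters}

Consider the filter
\begin{equation}\label{eq:first}
\dot{\hat\phi}=-c\hat\phi+(\Lambda-c)(\theta-\hat\phi),\qquad a\le c<\min(b,\Lambda),
\end{equation}
whose kernel is $h(s)=(\Lambda-c)e^{-\Lambda s}$. For $\Lambda=\sqrt{c^2+\gamma^2}$ it is the Kalman filter for the rate $c$. We have
\begin{equation}
G(s)=\frac{(\Lambda-c)e^{-\Lambda s}+(c-a)e^{-as}}{\Lambda-a}.
\end{equation}
This function is positive and log-convex, so $\rho$ is nonincreasing. The response to $\ell_\infty$ is $[(\Lambda-c)e^{-\Lambda s}-(b-c)e^{-bs}]/(\Lambda-b)$. Its zero $T$, and the value $z=h(T)$, are
\begin{equation}\label{eq:Tz}
T=\frac1{\Lambda-b}\ln\frac{\Lambda-c}{b-c},\qquad z=(\Lambda-c)e^{-\Lambda T}=(b-c)e^{-bT},
\end{equation}
with $T=1/(b-c)$ if $\Lambda=b$. Lemma \ref{lem:two} therefore applies.

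If $y'=-xy-ke^{-\Lambda s}$ with $x>0$, direct integration gives
\begin{equation}
\int_0^\infty y^2=f(x)\big[(\Lambda y(0)-k)^2+x\Lambda y(0)^2\big],\qquad f(x)=\frac1{2x\Lambda(x+\Lambda)}.
\end{equation}
Changing $\ell_\infty$ to $\ell_T$ replaces the contribution $z^2f(b)$ from $s>T$ by $z^2f(a)$. Hence
\begin{equation}\label{eq:Vfirst}
\frac{V(h)}\kappa=\frac{(\Lambda-c)^2}{2\Lambda\gamma^2}
+\max\Big\{(c^2+a\Lambda)f(a),\ (c^2+b\Lambda-z^2)f(b)+z^2f(a)\Big\}.
\end{equation}

For the Kalman filter for a fixed rate $c\in[a,b)$, we have $z\to b-c$ as $\gamma\to\infty$. Expanding (\ref{eq:Vfirst}) then gives
\begin{equation}\label{eq:expand}
\frac\kappa{V(h)}=\gamma+\min\Big\{a-\frac{(c-a)^2}{2a},\ b-\frac{(b-c)^2}{2a}\Big\}+o(1).
\end{equation}

\subsection{Threshold for the Robust Filter}

\begin{theorem}\label{thm:robust}
Let $z$ be given by (\ref{eq:Tz}) with $c=a$ and $\Lambda=J$, and define
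\begin{equation}\label{eq:Xi}
\Xi=z^2(a+b+J)-a(a+b)(a+J).
\end{equation}
In the model (\ref{eq:model}), the guaranteed cost of the robust filter is
\begin{equation}\label{eq:VR}
V(h_R)=Q^++\frac{\kappa D\max(\Xi,0)}{2abJ(a+J)(b+J)}.
\end{equation}
We have $\Xi\le0$ whenever $\min(b,J)\le3a$, and in particular at every flux if $\mu\le1/2$. If $\mu>1/2$, then $\Xi>0$ at all sufficiently large fluxes.
\end{theorem}

\noindent\emph{Proof.} Equation (\ref{eq:VR}) is (\ref{eq:Vfirst}) with $c=a$ and $\Lambda=J$. Both $z$ and $\Xi$ are symmetric in $b$ and $J$, so for the second claim we may assume $b\le J$ and $b\le3a$. Then $T\ge1/(J-a)$ and $D^2\le a(a+b)$, which give
\begin{equation}
z^2(a+b+J)=D^2(a+J)\,e^{-2bT}\Big(1+\frac b{a+J}\Big)\le a(a+b)(a+J).
\end{equation}
Finally, $\Xi/J\to D^2-a(a+b)=b(b-3a)$ as $J\to\infty$, and $b>3a$ is equivalent to $\mu>1/2$. \hfill$\square$

The threshold reflects two competing effects. A faster rate damps the fluctuations that the filter has not yet resolved, which lowers the error. It also pulls the whole phase towards zero, and the filter lags behind this motion. At a constant fast rate the phase is small and the lag is harmless. Just after a switch, the phase still has the large variance built up at the slow rate, and the lag can dominate.

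\section{Optimal Guaranteed-Cost Filter}\label{sec:opt}

Suppose that the history is $\ell_T$ with probability $p$ and $\ell_0$ otherwise. The Wiener filter for this mixture attains
\begin{equation}\label{eq:M}
M(p,T)=\min_h\big[(1-p)\sigma^2(h,\ell_0)+p\,\sigma^2(h,\ell_T)\big].
\end{equation}
Clearly $\Vl\ge M(p,T)$. Our main result, proved in Appendix \ref{app:opt}, is that these mixtures suffice.

\begin{theorem}\label{thm:opt}
In the model (\ref{eq:model}), for all parameter values,
\begin{equation}\label{eq:Vlin}
\Vl=\max_{0\le p\le1,\ 0\le T<\infty}M(p,T),
\end{equation}
and exactly one kernel attains $\Vl$.
\begin{enumerate}
\item[(i)] If $\Xi\le0$, that kernel is $h_R$, and $\Vl=Q^+$.
\item[(ii)] If $\Xi>0$, then $Q^+<\Vl<V(h_R)$. Any maximizing pair has $0<p<1$ and $T>0$, and the optimal kernel is the corresponding minimizer in (\ref{eq:M}). It is positive and continuous, and is proportional to $e^{-Js}$ for $s\ge T$. Its derivative jumps at $T$, so no finite-dimensional time-invariant filter attains $\Vl$.
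\end{enumerate}
\end{theorem}

The filter is straightforward to compute, because (\ref{eq:M}) is a linear-quadratic problem for the pair $(G,g)$ with control $h$. For $s\ge T$, the difference $G-g$ decays freely at rate $a$, and $(1-p)G+pg$ solves the ordinary Kalman problem. Put $A={\rm diag}(a,b)$, $\mathbf 1=(1,1)^{\mathsf T}$, $\mathbf e=(1,-1)^{\mathsf T}$ and $\mathbf p=(1-p,p)^{\mathsf T}$. Dynamic programming gives the $2\times2$ Riccati equation
\begin{equation}
X'={\rm diag}(1-p,p)-AX-XA-\gamma^2X\mathbf 1\mathbf 1^{\mathsf T}X,\qquad
X(0)=\frac{\mathbf p\mathbf p^{\mathsf T}}{a+J}+\frac{p(1-p)}{2a}\,\mathbf e\mathbf e^{\mathsf T}.
\end{equation}
Then $M(p,T)=\kappa\mathbf 1^{\mathsf T}X(T)\mathbf 1$ and $h(s)=\gamma^2\mathbf 1^{\mathsf T}X(\max\{T-s,0\})\,(G(s),g(s))^{\mathsf T}$.

\section{Limits for Arbitrary Measurements}\label{sec:all}

A mixture of histories is not Gaussian, so a nonlinear estimator or a different detector might improve on Theorem \ref{thm:opt}. The next result, proved in Appendix \ref{app:qcrb}, shows that neither can move the threshold or improve the first two terms at high flux.

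\begin{theorem}\label{thm:all}
For either field, $\Va\ge Q^+$, and the following hold.
\begin{enumerate}
\item[(i)] If $\Xi>0$, then $\Va\ge(1+\eta)Q^+$, where $\eta>0$ depends only on $a,b,\gamma$. For the linearized field, therefore, $\Va=Q^+$ if and only if $\Xi\le0$.
\item[(ii)] As $\gamma\to\infty$ with $\lambda,\mu$ fixed,
\begin{equation}\label{eq:high}
\Va\ge\frac\kappa{\gamma+\lambda_*+o(1)},\qquad
\lambda_*=\begin{cases}\lambda(1-\mu),&\mu\le1/2,\\[4pt]
\lambda\,\dfrac{1-2\mu^2}{2(1-\mu)},&\mu\ge1/2.\end{cases}
\end{equation}
For the linearized field, the Kalman filter for the rate $c=\lambda\max(\mu,1-\mu)$ attains this expansion.
\end{enumerate}
\end{theorem}

The gap in (i) persists as $\kappa\to0$ at fixed $\gamma$, so it is not caused by the nonlinearity of the exact field. In (ii), $\lambda_*$ is negative for $\mu>1/\sqrt2$. The guaranteed error then exceeds the Kalman error $\kappa/\gamma$ of a freely diffusing phase, even though the phase is pulled towards zero at all times.

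Our last result, proved in Appendix \ref{app:order}, holds uniformly in the parameters. We have not optimized its constants.

\begin{theorem}\label{thm:order}
Let $U=\min\{3P,\,(D^2P/|\alpha|^4)^{1/3}\}$. For all parameter values, and for either field in the first inequality,
\begin{equation}\label{eq:order}
\Va\ge\max\{Q^+,\,U/250\},\qquad \Vl\le Q^++U/2.
\end{equation}
\end{theorem}

Let $\mu\to1$ with $\lambda,\kappa,|\alpha|$ fixed. For the linearized field, both optimal costs then grow as $(1-\mu)^{-1/3}$. The worst-case SQL of Ref.~\cite{RBPH}, namely $\kappa/(a+\sqrt{a^2+\gamma^2/2})$, stays bounded. Thus no measurement can guarantee that benchmark under drift when $\mu$ is close enough to one.

\section{Comparison of the Guaranteed Costs}\label{sec:comp}

\paragraph{Quadratic guaranteed cost.}
The theorem of Ref.~\cite{PM} is restated as Theorem A.1 of Ref.~\cite{RBPH}. For our model, it says that every quadratic guaranteed cost exceeds $Q$ for some $\epsilon>0$ such that both equations
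\begin{equation}
\epsilon\lambda^2Y^2-2\lambda Y+\frac{\mu^2}\epsilon+\kappa=0,\qquad
(4|\alpha|^2-\epsilon\lambda^2)Q^2+2\lambda Q=\frac{\mu^2}\epsilon+\kappa
\end{equation}
have positive stabilising solutions. The first equation requires $\epsilon\kappa\le1-\mu^2$. The choice $\epsilon=\mu(a+J)/(\kappa\lambda)$, which yields $Q=Q^+$, meets this condition only if $\mu J\le a$.

For every admissible $\epsilon$, the second equation gives $4|\alpha|^2Q^2+2\lambda Q\ge\kappa/(1-\mu^2)$. At high flux, every quadratic guaranteed cost is therefore at least
\begin{equation}
[1+o(1)]\,\frac{\kappa}{\gamma\sqrt{1-\mu^2}}.
\end{equation}
This corresponds to an effective quantum efficiency of at most $1-\mu^2$. By Theorem \ref{thm:all}, the true optimum has no such loss at leading order.

\paragraph{Robust and nominal filters.}
Take $c=a$ and $c=\lambda$ in (\ref{eq:expand}). The robust filter has the larger cost at high flux when $3D>8a$, that is, when $\mu>4/7$. Drift can thus reverse the ordering of these two filters that holds for constant rates.

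\paragraph{Numerical values.}
Reference \cite{RBPH} uses $\lambda=5.9\times10^4$ rad/s, $\kappa=1.9\times10^4$ rad/s and $|\alpha|^2=10^6\ {\rm s}^{-1}$. For these values, $\Xi$ changes sign near $\mu=0.67$. Table \ref{tab} evaluates (\ref{eq:Vfirst}) and (\ref{eq:VR}). At $\mu=0.9$ the robust filter exceeds the SQL, while a retuned first-order filter stays below it for every history.

\begin{table}[h]
\caption{Costs in rad$^2$ in the linearized model. The retuned filters are (\ref{eq:first}) with $(\Lambda,c)=(4.8\lambda,0.45\lambda)$ for $\mu=0.8$ and $(5\lambda,0.55\lambda)$ for $\mu=0.9$. Their costs are upper bounds on $\Vl$.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$\mu$&$Q^+$&Robust filter, with drift&Retuned filter, with drift&SQL\\ \hline
0.5&0.062&0.062&--&0.084\\
0.8&0.066&0.079&0.068&0.092\\
0.9&0.067&0.120&0.080&0.095
\end{tabular}
\end{ruledtabular}
\end{table}

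\section{Conclusion}\label{sec:concl}

In the linearized model, an explicit threshold separates two regimes of robust phase tracking. Below it, drift of the relaxation rate costs nothing, and the filter of Ref.~\cite{RBPH} is optimal among all measurements. Above it, every measurement pays a penalty, and the best linear filter guards against a single recent switch from slow to fast relaxation.

Above the threshold and at finite flux, we have bounded $\Va$ but have not determined it exactly. Our guarantees concern the error at each instant. Time-averaged costs, and rates that react to the phase or to the measurement record, are different problems.

\appendix

\section{Proof for the Worst-Case History}\label{app:lemma}

Integrals without limits are over $[0,\infty)$. For a response $g$, define its adjoint by
\begin{equation}\label{eq:q}
q(s)=\int_s^\infty e^{-\int_s^r\ell}\,g(r)\,dr,\qquad q'=\ell q-g.
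\end{equation}
Both $g$ and $q$ are square integrable, as are their derivatives, so both vanish at infinity. Integration by parts gives the first variation
\begin{equation}\label{eq:var}
\delta\!\int g^2=-2\int q\,(\delta h+g\,\delta\ell).
\end{equation}
Put $u=\ell-a$, $d=G-g$ and $n=d+uq$. Then $d(0)=0$, and
\begin{align}
d'&=-\ell d+uG=-ad+ug,\label{eq:d}\\
n'&=bn-(a+b)d\quad\text{on any interval where }\ell=b.\label{eq:n}
\end{align}
Since $(dq)'=uGq-dg$, we have $\int dg=\int uGq$, where $dg$ denotes the product of $d$ and $g$. Together with $g^2-G^2=-d\,(G+g)$, this gives
\begin{equation}\label{eq:id1}
\int(g^2-G^2)=-\int Gn.
\end{equation}
These identities hold for any $h\in L^2$. We now assume the hypotheses of Lemma \ref{lem:two}.

\paragraph{A maximizing history has at most one fast interval.}
The set of histories is weak-$*$ sequentially compact. Along a convergent sequence, the responses (\ref{eq:g}) converge pointwise. They are dominated by $e^{-as}+\int_0^se^{-a(s-r)}h(r)dr$, which is in $L^2$. A maximizing history therefore exists. By (\ref{eq:var}), it equals $a$ almost everywhere on $\{gq>0\}$ and $b$ almost everywhere on $\{gq<0\}$.

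Since $h>0$, the function $g\,e^{\int_0^s\ell}$ is strictly decreasing. If $g$ has no zero, then $g,q>0$ and $\ell=\ell_0$. Otherwise $g$ has a unique zero $T_1$, determined by
\begin{equation}
\int_0^{T_1}e^{\int_0^r\ell}\,h(r)\,dr=1.
\end{equation}
As $\ell\le b$, we have $T_1\ge T$. Beyond $T_1$, both $g$ and $q$ are negative, so $\ell=a$.

On $[0,T_1]$, the function $q\,e^{-\int_0^s\ell}$ is strictly decreasing, and it is negative at $T_1$. Hence $\ell=a$ on $[0,s_1)$ and $\ell=b$ on $(s_1,T_1)$ for some $s_1\in[0,T_1)$, with $q(s_1)=0$ if $s_1>0$. If $s_1=0$, then $T_1=T$ and $\ell=\ell_T$.

\paragraph{The case $s_1>0$ does no better than $\ell_0$.}
Here $n=0$ on $[0,s_1]$, and (\ref{eq:d}) gives $d\ge0$ everywhere. By (\ref{eq:n}), $n\le0$ on $(s_1,T_1)$. Beyond $T_1$ we have $n=d\ge0$.

On each of the three intervals, $(d'q)'=uG'q-d'g$. The product $d'q=-a\,d\,q+ugq$ is continuous at both switches, because $gq=0$ there. It also vanishes at $0$ and at infinity. Hence $\int uG'q=\int d'g$. Moreover, $\int G'd=\int(g'+d')\,d=-\int g\,d'$. Adding the two identities gives
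\begin{equation}\label{eq:id2}
\int G'n=0.
\end{equation}
The hypotheses on $\rho$, with $T_1\ge T$, imply $[\rho(T_1)-\rho(s)]\,n(s)\ge0$ for all $s$. Therefore
\begin{equation}
\rho(T_1)\int Gn\ \ge\ \int\rho\,Gn=-\int G'n=0.
\end{equation}
Since $\rho=a+h/G>0$, Eq.~(\ref{eq:id1}) gives $\int g^2\le\int G^2$. This proves Lemma \ref{lem:two}. \hfill$\square$

\section{Proof for the Optimal Linear Filter}\label{app:opt}

We always have $V(h)\ge\sigma^2(h,\ell_0)\ge Q^+=M(0,T)$, and the second inequality is strict unless $h=h_R$. If $\Xi\le0$, then $V(h_R)=Q^+$, and Theorem \ref{thm:opt} follows. Assume from now on that $\Xi>0$.

\paragraph{The maximum of $M$ is interior.}
The function $M$ is an infimum of continuous functions on the compact set $[0,1]\times[0,\infty]$. It is thus upper semicontinuous and attains its maximum.

On the boundary, $M\le Q^+$. This is immediate for $p=0$ or $T=0$. For $T=\infty$ use $h_R$, whose response has $\int g^2=(a^2+bJ)/[2bJ(b+J)]\le1/(2J)$. For $p=1$ choose $h=(J-a)g$, which gives $0<g\le e^{-Js}$.

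Let $T_R$ be the time (\ref{eq:Tz}) for the robust filter, so that $\sigma^2(h_R,\ell_{T_R})=V(h_R)>Q^+$. With $r=\|h-h_R\|_2$, the quadratic form (\ref{eq:cost}) satisfies
\begin{equation}
\sigma^2(h,\ell_0)\ge Q^++\kappa r^2/\gamma^2,\qquad \sigma^2(h,\ell_{T_R})\ge V(h_R)-Cr
\end{equation}
for some constant $C$. Thus $M(p,T_R)\ge Q^++p[V(h_R)-Q^+]-O(p^2)$, which exceeds $Q^+$ for small $p>0$. Every maximizer $(p,T)$ is therefore interior, and $M(p,T)>Q^+$.

\paragraph{Stationarity.}
Fix a maximizer, and let $h$ be its minimizing kernel. Let $g,q$ be the response and adjoint for $\ell_T$, and let $G,q_0$ be those for $\ell_0$. By (\ref{eq:var}),
\begin{equation}\label{eq:EL}
h=\gamma^2[(1-p)q_0+pq].
\end{equation}
In particular, $h$ is continuous and piecewise smooth.

The objective in (\ref{eq:M}) is a uniformly coercive quadratic form in $h$, with coefficients that are norm continuous in $(p,T)$. Its minimizer is therefore continuous in $(p,T)$. At fixed $h$, we have $\partial_T\sigma^2(h,\ell_T)=-2\kappa Dg(T)q(T)$, which is jointly continuous in $(h,T)$. The envelope theorem applies, and $\partial_pM=\partial_TM=0$ gives
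\begin{equation}\label{eq:stat}
\sigma^2(h,\ell_0)=\sigma^2(h,\ell_T)=M,\qquad g(T)q(T)=0.
\end{equation}
It remains to verify the hypotheses of Lemma \ref{lem:two}.

\paragraph{A conserved quantity.}
Define
\begin{equation}
H=(1-p)(G^2-2aGq_0)+p(g^2-2\ell_Tgq)-h^2/\gamma^2.
\end{equation}
Equations (\ref{eq:g}) and (\ref{eq:q}) give $(gq)'=-hq-g^2$, and hence $(g^2-2\ell gq)'=2hq'$ wherever $\ell$ is constant. By (\ref{eq:EL}), $H'=0$ away from $T$. By (\ref{eq:stat}), $H$ is continuous at $T$. It vanishes at infinity, so $H\equiv0$.

Integrating $(gq)'$ and $(Gq_0)'$, and using (\ref{eq:EL}), shows that
\begin{equation}
m:=M/\kappa=(1-p)q_0(0)+pq(0)=h(0)/\gamma^2.
\end{equation}
Then $H(0)=0$ reads
\begin{equation}
2pD\,q(0)=1-2am-\gamma^2m^2.
\end{equation}
The right-hand side vanishes at $m=Q^+/\kappa$ and decreases for $m>0$. Since $M>Q^+$, we conclude that $q(0)<0$.

\paragraph{Signs on $[0,T]$.}
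On this interval $n=d+Dq$, where we take left limits at $T$. In particular, $n(0)<0$. Suppose that $G>0$ on $[0,s)$ for some $0<s\le T$. Then (\ref{eq:d}) and (\ref{eq:n}) give $d(s)>0$ and $n(s)<0$, so $q(s)<-d(s)/D$. If $G(s)$ were zero, then $g(s)=-d(s)$, and
\begin{equation}
H(s)\le p\,[d(s)^2+2b\,d(s)q(s)]<p\,d(s)^2(1-2b/D)<0.
\end{equation}
This contradicts $H\equiv0$. Hence $G>0$, $n<0$ and $q<0$ throughout $[0,T]$. Equation (\ref{eq:stat}) now forces $g(T)=0$. The responses to $\ell_T$ and $\ell_\infty$ agree up to $T$, so this is the time appearing in Lemma \ref{lem:two}.

\paragraph{The decay rate of $G$.}
Differentiating (\ref{eq:EL}) and $G'=-aG-h$ gives
\begin{equation}\label{eq:Gpp}
h'=ah-\gamma^2G+\gamma^2pn,\qquad G''=J^2G-\gamma^2pn.
\end{equation}
For $s>T$ we have $n=d=G(T)e^{-a(s-T)}$. As $G\in L^2$, it follows that
\begin{equation}\label{eq:tail}
G(s)=G(T)\big[(1-p)e^{-J(s-T)}+pe^{-a(s-T)}\big],\qquad s\ge T.
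\end{equation}
Thus $G>0$ everywhere, and on $[T,\infty)$ the continuous function $\rho$ decreases and lies in $(a,J)$.

On $[0,T]$, Eq.~(\ref{eq:Gpp}) gives
\begin{equation}
\rho'=\rho^2-J^2+\gamma^2pn/G<\rho^2-J^2.
\end{equation}
Suppose that $\rho(s)<\rho(T)$ for some $s<T$. At the first later point where $\rho$ reaches $\rho(T)$, its left derivative is nonnegative. This is impossible, because $0<\rho(T)<J$. Hence $\rho\ge\rho(T)$ on $[0,T]$. It follows also that $h=(\rho-a)G>0$ everywhere.

\paragraph{Optimality.}
Lemma \ref{lem:two} and (\ref{eq:stat}) give $V(h)=M$. Any other kernel has a strictly larger objective in (\ref{eq:M}), and so a strictly larger guaranteed cost. This proves (\ref{eq:Vlin}) and uniqueness.

Equation (\ref{eq:tail}) gives $h\propto e^{-Js}$ beyond $T$. By (\ref{eq:Gpp}), $h'$ jumps at $T$ by $-\gamma^2pDq(T)>0$. Kernels of finite-dimensional time-invariant filters, including $h_R$, are analytic, so none is optimal. This proves Theorem \ref{thm:opt}. \hfill$\square$

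\section{Proof for Arbitrary Measurements}\label{app:qcrb}

Let $\Pi_0$ and $\Pi_1$ be the laws of $\phi$ under $\ell_0$ and $\ell_T$, with expectations $E_0$ and $E_1$. Let $\Pi=(1-p)\Pi_0+p\Pi_1$ with $p<1$. By Girsanov's theorem, $L=d\Pi_1/d\Pi_0$ satisfies
\begin{equation}\label{eq:L}
\ln L=-\frac D{2\kappa}\big[\phi(0)^2-\phi(-T)^2-\kappa T\big]-\frac{b^2-a^2}{2\kappa}\int_{-T}^0\phi^2dt.
\end{equation}

\paragraph{Prior information.}
Consider shifts of $\phi$ along $\chi(t)=e^{Jt}$. Up to sign, the Cameron-Martin score under a history $\ell$ is
\begin{equation}
\frac1\kappa\int_{-\infty}^0[J+\ell(-t)]\,e^{Jt}\,[d\phi+\ell(-t)\phi\,dt].
\end{equation}
Denote the two scores by $S_0$ and $S_1$, and put $I_j=E_jS_j^2$ and $\Delta=S_1-S_0$. Integration by parts and the It\^o isometry give
\begin{align}
S_0&=\frac1{Q^+}\Big[\phi(0)-\int_0^\infty h_R(s)\phi(-s)\,ds\Big],\label{eq:S0}\\
\Delta&=\frac D\kappa\Big[\phi(0)-e^{-JT}\phi(-T)+(a+b)\int_{-T}^0e^{Jt}\phi\,dt\Big],\label{eq:Delta}\\
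I_0&=\frac{(J+a)^2}{2J\kappa},\qquad I_1-I_0=\frac{D(2J+a+b)(1-e^{-2JT})}{2J\kappa}.\label{eq:I}
\end{align}
The score of the mixture is $S=(1-\pi)S_0+\pi S_1$, where $\pi=pL/(1-p+pL)$ is the conditional probability of $\ell_T$ given $\phi$. The conditional variance formula yields
\begin{equation}\label{eq:ES}
E_\Pi S^2=(1-p)I_0+pI_1-p(1-p)\,E_1\frac{\Delta^2}{1-p+pL}.
\end{equation}

\paragraph{The quantum bound.}
The Bayesian quantum Cram\'er-Rao bound \cite{YL,TWC}, along the direction $\chi$, states that every estimator satisfies
\begin{equation}\label{eq:qcrb}
\langle[\hat\phi-\phi(0)]^2\rangle_\Pi\ge1/F,\qquad F=E_\Pi S^2+4|\alpha|^2\int_{-\infty}^0\chi^2dt.
\end{equation}
We recall the argument, since our prior is on a space of paths. Dilate the POVM to an observable $\hat\Phi$, and let $Z=\hat\Phi-\phi(0)$ act on state-valued functions in $L^2(\Pi)$. Let $w_\varepsilon$ be the density, relative to $\Pi$, of the law of $\phi-\varepsilon\chi$. For a finite mixture of Gaussian shifts, $\sqrt{w_\varepsilon}$ is differentiable in $L^2(\Pi)$, with derivative $-S/2$ at zero.

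Up to a phase, $|\psi_{\phi+\varepsilon\chi}\rangle=e^{i\varepsilon N}|\psi_\phi\rangle$. Here $N$ is a centred weighted photon number for the exact field, and a centred quadrature for the linearized field. In both cases $\langle N^2\rangle\le|\alpha|^2\int_{-\infty}^0\chi^2dt$. The vector $\Psi_\varepsilon=\sqrt{w_\varepsilon}\,e^{i\varepsilon N}\psi_\phi$ therefore has $4\|\Psi_0'\|^2\le F$.

For $k(x)=K\tanh(x/K)$, a change of variables gives $\langle\Psi_\varepsilon,k(Z)\Psi_\varepsilon\rangle=\langle k(Z+\varepsilon)\rangle$. Differentiating at zero and applying the Cauchy-Schwarz inequality gives $\langle k'(Z)\rangle^2\le F\langle Z^2\rangle$. Letting $K\to\infty$ proves (\ref{eq:qcrb}).

The worst-case error is at least the average error under $\Pi$. Since $I_0+2|\alpha|^2/J=1/Q^+$, we obtain
\begin{equation}\label{eq:F}
\frac1\Va\le F=\frac1{Q^+}+p(I_1-I_0)-p(1-p)\,E_1\frac{\Delta^2}{1-p+pL}.
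\end{equation}
Taking $p=0$ gives $\Va\ge Q^+$. The law of $\phi/\sqrt\kappa$ does not involve $\kappa$, so $\kappa F$ depends only on $a,b,\gamma,p,T$.

\paragraph{The threshold.}
Suppose that $\Xi>0$, and take $T=T_R$. Gaussian integration by parts shows that $E_1S_0S_1$ is the derivative of the linear functional $S_0$ along $\chi$, which is $I_0$. By (\ref{eq:S0}) and (\ref{eq:cost}),
\begin{equation}
E_1S_0^2-I_0=\frac{V(h_R)-Q^+}{(Q^+)^2}.
\end{equation}
Dominated convergence in (\ref{eq:F}) now gives
\begin{equation}
\partial_pF\big|_{p=0}=I_1-I_0-E_1\Delta^2=I_0-E_1S_0^2<0.
\end{equation}
Thus $FQ^+<1$ for small $p>0$. Together with Theorem \ref{thm:robust}, this proves part (i).

\paragraph{High flux.}
Fix $0<p<1$ and $T>0$. The laws $\Pi_j$ and the ratio $L$ do not depend on the flux. As $\gamma\to\infty$, Eq.~(\ref{eq:Delta}) gives $\sqrt\kappa\,\Delta\to D\phi(0)/\sqrt\kappa$ in mean square. Hence
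\begin{equation}
\limsup_{\gamma\to\infty}\Big(\frac\kappa\Va-\gamma\Big)\le a+pD-p(1-p)\frac{D^2}\kappa\,E_0\frac{L\,\phi(0)^2}{1-p+pL}.
\end{equation}
Now let $T\to0$. By (\ref{eq:L}), $L\to1$ almost surely. Also $L/(1-p+pL)\le1/p$, so the expectation tends to $P$. The bound becomes
\begin{equation}
a+pD-p(1-p)\frac{D^2}{2a}.
\end{equation}
For $\mu\le1/2$, let $p\to0$ to obtain $a$. For $\mu>1/2$, take $p=1/2-a/D$ to obtain $a-(D-2a)^2/(8a)$. In both cases the result is $\lambda_*$.

Finally, inserting $c=\max(a,D/2)=\lambda\max(1-\mu,\mu)$ in (\ref{eq:expand}) gives $\kappa/V(h)=\gamma+\lambda_*+o(1)$. This proves Theorem \ref{thm:all}. \hfill$\square$

\section{Proof of the Uniform Bounds}\label{app:order}

\paragraph{Upper bound.}
If $U=3P$, the kernel $h=0$ has cost $P\le U/2$. Otherwise, take $c=a$ and $\Lambda=\max(J,2|\alpha|^2U)$ in (\ref{eq:Vfirst}). Since $z\le D$,
\begin{equation}
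V(h)\le\frac{(\Lambda-a)^2}{8|\alpha|^2\Lambda}+\frac\kappa{2\Lambda}+\frac{D^2P}{\Lambda^2}.
\end{equation}
The last term is at most $U/4$. If $\Lambda=J$, the first two terms sum to $Q^+$. If $\Lambda>J$, they are at most $U/4$ and $Q^+$, respectively. Hence $\Vl\le Q^++U/2$.

\paragraph{Lower bound.}
Put $T=1/(2|\alpha|^2U)$. If $aT>1/3$, then $U<6a\kappa/\gamma^2$. Together with $U\le3\kappa/(2a)$, this gives $U\le3\kappa/\max(2a,\gamma)\le6Q^+$, and $\Va\ge Q^+$ suffices.

Assume therefore that $aT\le1/3$. Drive two phases $\phi_0$ and $\phi_1$ with the same Wiener process, under $\ell_0$ and $\ell_T$. Their difference vanishes before time $-T$, and afterwards equals
\begin{equation}\label{eq:xi}
\xi(t)=D\int_{-T}^te^{-b(t-r)}\phi_0(r)\,dr.
\end{equation}
For either field, $|\langle\psi_{\phi_0}|\psi_{\phi_1}\rangle|^2\ge\exp(-|\alpha|^2\int_{-T}^0\xi^2dt)$.

Condition on the two paths, and let $r_0,r_1$ be the densities of the estimate with respect to a common measure $\nu$. The sum of the two conditional mean-square errors is at least
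\begin{equation}
\xi(0)^2\!\int\!\frac{r_0r_1}{r_0+r_1}\,d\nu\ \ge\ \frac{\xi(0)^2}2\Big(\int\!\sqrt{r_0r_1}\,d\nu\Big)^2\ \ge\ \frac{\xi(0)^2}2\,|\langle\psi_{\phi_0}|\psi_{\phi_1}\rangle|^2.
\end{equation}
The first expression comes from minimizing over the estimate pointwise. The two inequalities are the Cauchy-Schwarz inequality and the monotonicity of fidelity under measurement.

We average over the paths, using $e^{-x}\ge1-x$ and the Gaussian inequality $\langle\xi(0)^2\xi(t)^2\rangle\le3\langle\xi(0)^2\rangle\langle\xi(t)^2\rangle$. This gives
\begin{equation}
\Va\ge\frac{\langle\xi(0)^2\rangle}4\Big(1-3|\alpha|^2\int_{-T}^0\langle\xi(t)^2\rangle\,dt\Big).
\end{equation}
By (\ref{eq:xi}), $\langle\xi(t)^2\rangle\le P\min\{1,D^2(t+T)^2\}$. The subtracted term is thus at most $\min\{3|\alpha|^2PT,\ |\alpha|^2D^2PT^3\}\le1/2$.

The covariance of $\phi_0$ is at least $Pe^{-aT}$ on $[-T,0]^2$. Using $1-e^{-x}\ge x/(1+x)$ and $bT\le1/3+DT$, we obtain
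\begin{equation}
\langle\xi(0)^2\rangle\ge Pe^{-aT}\Big(\frac{DT}{1+bT}\Big)^2\ge e^{-1/3}\Big(\frac37\Big)^2P\min\{1,D^2T^2\}\ge e^{-1/3}\Big(\frac37\Big)^2\frac U4.
\end{equation}
Hence $\Va\ge\langle\xi(0)^2\rangle/8\ge U/250$. This proves Theorem \ref{thm:order}. \hfill$\square$

\end{document}
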